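# Very-Low Random Projections Without Nets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zouzias and Vlachos proved that a majority vote among very low-dimensional random-sign projections answers all well-separated proximity queries at once. We give a simpler proof, with no net, no union bound and no appeal to a concentration theorem. It rests on the fact that the error of a sign projection at a point equals its average error on a ball around that point. The proof also removes the logarithmic factor from their bound on the number of projections.

## 1 INTRODUCTION

The Johnson-Lindenstrauss (JL) lemma [7] holds because a random projection is likely to nearly preserve the length of a fixed vector. A projection of $\mathbb{R}^d$ into $t<d$ dimensions cannot do this for all vectors, since it has a kernel. Several projections together can do more. Zouzias and Vlachos [12, Theorem 3.1] showed that, for $t=\Omega(1/\varepsilon^2)$, a family of

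$$l\ \ge\ \Omega\left(\frac{d\ln(d/\varepsilon^2)}{\varepsilon^2t}+\ln(1/\delta)\right) \tag{1}$$

independent random-sign projections has the following property with probability at least $1-\delta$. For *every* query in $\mathbb{R}^d$, the majority identifies the nearer of two data points, provided that the two distances differ by a factor of at least $1+\gamma$, where $\gamma>6\varepsilon$.

The difficulty is that there are infinitely many queries, and the set of correct voters changes from one query to the next. Is it necessary to discretize the queries and keep track of these sets? We show that it is not. A single random number, an average over the unit ball, controls all queries, and Markov's inequality bounds that number. This yields the full theorem with a better bound on $l$ (Theorem 3.1).

## 2 RELATED WORK

Voting among random projections to compare distances goes back to Kleinberg [8]. The proof in [12] combines the JL tail bound for sign matrices [1] with a union bound over pairs of points in a fine net. Cherapanamjeri and Nelson [3, Appendix B] prove a closely related statement: among $O(d+\ln(1/\delta))$ sketches of dimension $\Theta(1/\varepsilon^2)$, every vector has its length nearly preserved by most. A logarithm-free bound is therefore already known in that setting. Their proof uses tools from empirical process theory. Bounding a number of bad votes by a sum of absolute errors, as we do, is standard in the analysis of median-of-means estimators [9].

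Replacing a net by an average over perturbations is the idea of the PAC-Bayesian method, applied to quadratic forms by Audibert and Catoni [2] and by Oliveira [10]. The closest argument to ours is that of Zhivotovskiy [11, Proposition 2], who bounds the singular values of one tall random matrix by averaging a bilinear form over two balls and applying the variational formula for entropy. Our averaging step is an elementary instance of this method. What we add is the observation that, for sign matrices, averaging reproduces the quadratic error of each projection exactly. Convexity then handles the absolute errors of all voters together.

## 3 OUR APPROACH

Let $\mathrm{G}_1,\ldots,\mathrm{G}_l$ be independent $t\times d$ matrices whose entries are independent and uniform on $\{\pm1/\sqrt t\}$, and write $\|\cdot\|$ for the Euclidean norm. Define the error of the $k$-th projection and the total error by

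$$e_k(\mathbf{x})=\|\mathrm{G}_k\mathbf{x}\|^2-\|\mathbf{x}\|^2,\qquad D(\mathbf{x})=\sum_{k=1}^l|e_k(\mathbf{x})|.$$

The proof answers three questions. (1) Why can $D$ not be large at just a few exceptional points? The columns of $\mathrm{G}_k$ have length exactly one, so the polynomial $e_k$ has no square terms and equals its own average over balls. A large value of $D$ thus forces a large average nearby. (2) Why is the average small? Averaging commutes with expectation, so it suffices to consider one fixed vector. (3) Why does a small total error decide the vote? Each wrong vote uses up an amount of error at least as large as the gap between the two squared distances. The appendix carries out these three steps in full.

**Theorem 3.1.** *Let $0<\delta<1$, $0<\varepsilon<1/2$ and $C=2^{11}$. Suppose that*

$$t\ge \frac{C}{\varepsilon^2}\qquad\text{and}\qquad l\ge C\,\frac{d+\ln(1/\delta)}{\varepsilon^2t}. \tag{2}$$

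*Then the following event has probability at least $1-\delta$. For all $\gamma\ge2\varepsilon$ and all $\mathbf{p},\mathbf{p}',\mathbf{q}\in\mathbb{R}^d$ with $\mathbf{p}'\ne\mathbf{q}$ and $(1+\gamma)\|\mathbf{p}-\mathbf{q}\|\le\|\mathbf{p}'-\mathbf{q}\|$, more than half of the indices $k\in[l]$ satisfy*

$$\|\mathrm{G}_k(\mathbf{p}-\mathbf{q})\|<\|\mathrm{G}_k(\mathbf{p}'-\mathbf{q})\|.$$

**Remark 1.** *This contains Theorem 3.1 of [12], for every dataset. Since $\ln(d/\varepsilon^2)>1$ and $C/(\varepsilon^2t)\le1$, condition (1) with constant $C$ implies the condition on $l$ in (2). As in the proof in [12], $t=\Omega(1/\varepsilon^2)$ means that $\varepsilon^2t$ is at least a suitable absolute constant, which we have not optimized. The requirement $\mathbf{p}'\neq\mathbf{q}$ excludes only the case $\mathbf{p}=\mathbf{p}'=\mathbf{q}$, where no strict inequality is possible. That exclusion is implicit in [12].*

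**Discussion:** The proof also gives a margin: for $\gamma>6\varepsilon$, more than two thirds of the votes are correct, by (7) below. The sampling result [12, Lemma 3.2], which lets a query consult only a few of the projections, assumes that a fraction $1/2+\eta$ of the votes is correct. Under (2), this assumption holds with $\eta>1/6$.

## 4 COMPARISON OF PROOFS

Table 1 lists what the two proofs use. The saving does not come from citations. The one substantial estimate that they share, for a single fixed vector, is quoted in [12] and is proved here.

| Task | Proof in [12] | This proof |
|---|---|---|
| One vector, one projection | JL tail bound (quoted) | A power series |
| Combining projections | Binomial tail for joint events on two vectors | A product of expectations |
| Covering all directions | Size of an $(\varepsilon/\sqrt d)$-net (quoted), union bound over pairs | Volume ratio $2^d$ of two balls |
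| Reaching the actual query | Matrix norm bound, upper and lower rounding estimates | Jensen's inequality, with no error term |

**Table 1: Ingredients of the two proofs. Both end with a short comparison of the two distances.**

A third route is to stack the wrongly voting matrices, quote a singular value bound such as [11, Proposition 2], and take a union bound over all possible sets of wrong voters. Union bounds of this kind are used for matrices that tolerate erasures [4, 5]. That route is short only because the quoted bound is already uniform over all vectors. Written out, it needs the single-vector estimate, a net or an averaging argument, and then the additional union bound.

## 5 CONCLUSION

The majority-vote theorem of Zouzias and Vlachos follows from a mean value identity, one exponential moment, and the inequalities of Jensen and Markov. The same argument shows that $O((d+\ln(1/\delta))/\varepsilon^2)$ rows in total are enough, however they are divided into equal projections of dimension at least $C/\varepsilon^2$.

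## APPENDIX

**Proof of Theorem 3.1.** Put $s=\varepsilon/64$. By (2), each of $l$ and $d+\ln(1/\delta)$ is at most $\varepsilon^2tl/C=2s^2tl$, so

$$d+l+\ln(1/\delta)\le4s^2tl. \tag{3}$$

Let $F(\mathbf{x})=\exp(st\,D(\mathbf{x}))$, and let $M$ be the average of $F$ over the unit ball $B$ of $\mathbb{R}^d$.

*Step 1: the average controls every point.* Fix the matrices. Their columns are unit vectors, so

$$e_k(\mathbf{x})=\sum_{a\ne b}(\mathrm{G}_k^\top\mathrm{G}_k)_{ab}\,x_ax_b.$$

Let $\|\mathbf{x}\|=1/2$ and let $\mathbf{z}$ be uniform in $\frac12B$. By symmetry, $\mathbb{E}z_a=0$ and $\mathbb{E}z_az_b=0$ for $a\ne b$. Hence $e_k(\mathbf{x})=\mathbb{E}_{\mathbf{z}}\,e_k(\mathbf{x}+\mathbf{z})$ for every $k$. Since $F$ is a convex function of $(e_1,\ldots,e_l)$, Jensen's inequality gives

$$F(\mathbf{x})\le\mathbb{E}_{\mathbf{z}}F(\mathbf{x}+\mathbf{z})\le2^dM. \tag{4}$$

The second inequality holds because $F\ge0$ and the ball $\mathbf{x}+\frac12B$ lies in $B$ and has $2^{-d}$ times its volume.

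*Step 2: the average is small.* Fix $\mathbf{w}\in B$ and let $Z=\sum_a\sigma_aw_a$, where the $\sigma_a$ are independent uniform signs. Then $\mathbb{E}Z^2=\|\mathbf{w}\|^2$. For higher moments we repeat the classical comparison with Gaussians (cf. [1, 6]). In the expansion of $\mathbb{E}Z^{2m}$, only terms with all exponents even survive, and none of them decreases if the signs are replaced by standard Gaussians. Thus $\mathbb{E}Z^{2m}\le1\cdot3\cdots(2m-1)\le2^{m-1}m!$. As $s\le1/4$, it follows that

$$\mathbb{E}\exp(\pm sZ^2)\le1\pm s\|\mathbf{w}\|^2+\frac12\sum_{m\ge2}(2s)^m\le\exp\left(\pm s\|\mathbf{w}\|^2+4s^2\right).$$

Each $t\,e_k(\mathbf{w})$ is a sum of $t$ independent copies of $Z^2-\|\mathbf{w}\|^2$. Using $\exp|u|\le\exp(u)+\exp(-u)$ and the independence of the matrices, we get

$$\mathbb{E}F(\mathbf{w})\le\left(2\exp(4s^2t)\right)^l. \tag{5}$$

Averaging over $\mathbf{w}\in B$ gives the same bound for $\mathbb{E}M$. By Markov's inequality and (3), with probability at least $1-\delta$,

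$$2^dM\le\delta^{-1}\,2^{d+l}\exp(4s^2tl)\le\exp(8s^2tl).$$

Assume that this event occurs. Then (4) gives $D(\mathbf{x})\le8sl=\varepsilon l/8$ whenever $\|\mathbf{x}\|=1/2$. Since $D$ is homogeneous of degree two,

$$D(\mathbf{x})\le\frac{\varepsilon l}{2}\|\mathbf{x}\|^2\qquad\text{for all }\mathbf{x}\in\mathbb{R}^d. \tag{6}$$

*Step 3: counting the wrong votes.* Let $\mathbf{x}=\mathbf{p}-\mathbf{q}$, $\mathbf{y}=\mathbf{p}'-\mathbf{q}$ and $\Delta=\|\mathbf{y}\|^2-\|\mathbf{x}\|^2$. The hypotheses give $\Delta>0$ and $\Delta\ge2\gamma\|\mathbf{x}\|^2$. Let $N$ be the number of indices $k$ with $\|\mathrm{G}_k\mathbf{x}\|\ge\|\mathrm{G}_k\mathbf{y}\|$. Each such index has $e_k(\mathbf{x})-e_k(\mathbf{y})\ge\Delta$, so (6) gives

$$N\Delta\le D(\mathbf{x})+D(\mathbf{y})\le\frac{\varepsilon l}{2}\left(\Delta+2\|\mathbf{x}\|^2\right)\le\left(\frac\varepsilon2+\frac{\varepsilon}{2\gamma}\right)l\Delta. \tag{7}$$

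Since $\varepsilon<1/2$ and $\gamma\ge2\varepsilon$, we conclude that $N<l/2$. ∎
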